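# How Many Sources Can a Predictive Modular Network Discover by Itself?

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of linear predictor modules is trained online, without labels, on a time series that switches among $K$ unknown sources. Each module weights a block of $L$ observations by a *gate*, which is a function of its own prediction error. For white Gaussian regressors and small noise an exact capacity law is proven: some gate with at most $m$ sign changes separates every family of $K$ sources, from almost every initial condition, if and only if $K\le L+2m+2$. In particular, learning only from single well predicted observations suffices for three sources but not for four. Gates which oscillate with slowly increasing frequency remove this limit. For Gaussian autoregressive sources, at any known noise level, the resulting network converges with probability 1 to all the sources and determines their number. The switching may be arbitrary, provided every source has positive lower frequency and the series is stable. The convergence proofs rest on volume expansion, as in Earnshaw's theorem of electrostatics.

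## 1 Introduction

Suppose that a time series is produced by $K$ sources which take turns in an unknown order. The sources are unknown and no labelled data are available. One predictor per source must be obtained, online, so that the series can be classified by comparing prediction errors.

For known sources, classification is performed by the predictive modular neural network (PREMONN) of Kehagias & Petridis (1997a). For unknown sources, the concluding section of that paper proposes *adaptive partition*: a module learns from the data it predicts well, and leaves the rest to later modules. It also conjectures that, for a fixed source, sufficiently slow adaptation or refinement is consistent. Schemes of this kind work well in experiments (Pawelzik et al., 1996; Kehagias & Petridis, 1997b). The difficulty is that a module must select its data before it has learned anything, so it may settle on a compromise between several sources. The convergence analysis of Kehagias & Petridis (2002) proceeds from assumed properties of the allocation probabilities. Here we ask when an explicit training rule actually produces specialization.

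The same question is studied in switched system identification and mixed linear regression. With noisy data, global convergence is known for two components, both for EM (Kwon et al., 2019) and for recursive algorithms, the latter under quite general regressors (Liu, Liu & Guo, 2023, 2025). For more components, the guarantees for competing predictors require a good initialization (Du et al., 2018; Kwon & Caramanis, 2020).

Methods of a different type do handle any $K$. Algebraic methods estimate a polynomial with $\binom{d+K}{K}$ coefficients, where $d$ is the model order (Vidal, 2008; Hojjatinia et al., 2019). Offline algorithms for independent samples have finite sample guarantees (Li & Liang, 2018; Chen et al., 2020; see also the recent preprint arXiv:2612.50967). We know of no earlier global convergence theorem for an arbitrary number of predictors trained online by their own errors, and of no exact limit on what such training can do.

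Our starting point is that every source attracts a module with a force which decays as a power of the distance. If the decay is faster than in Coulomb's law, learning expands volume away from the sources. A set of initial conditions of positive volume cannot then stay away from them. This holds for each source separately, so the order in which the sources appear is immaterial.

Several ingredients have precedents.

- Divergence criteria for almost global stability are due to Rantzer (2001), and were extended to switched systems by Karabacak et al. (2020). Pathwise avoidance of saddle points is studied by Muşat & Boumal (2026) and Qiu et al. (2026).
- Li & Liang (2018) use a gravitational potential, and Chen et al. (2020) an oscillating loss, to refine a good initial estimate. The latter also use Fourier moments to isolate the nearest component.
- The center of a simplex is a known spurious mode of Gaussian mixtures (Edelsbrunner et al., 2013).

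Section 2 formalizes adaptive partition. Convergence is proven in Section 3, and the matching impossibility result in Section 4. Section 5 gives a consistent network for any number of autoregressive sources. Section 6 discusses cost and limitations, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Serial Data Allocation

The sources are distinct vectors $a_1,\dots,a_K\in\mathbb R^d$, and $z_n\in\{1,\dots,K\}$ is the source active at step $n$. The sequence $\{z_n\}$ is fixed but unknown. Random switching, independent of all other randomness, is covered by conditioning.

In Sections 2–4 we take $K\ge2$, and step $n$ delivers a block of $L$ observations
$$y_n=X_na_{z_n}+\sigma\varepsilon_n. \tag{1}$$
Here $X_n$ is an observed $L\times d$ matrix, and all entries of all $X_n,\varepsilon_n$ are independent standard Gaussians. A module with weights $\theta_n$ computes its error $e_n=y_n-X_n\theta_n$ and takes a gated least mean squares step:
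$$\theta_{n+1}=\theta_n+\gamma_n\,w\!\left(\frac{|e_n|^2}{2\tau^2}\right)X_n^\top e_n. \tag{2}$$
The number $\tau>0$ is the *tolerance*. The *gate* $w$ is a measurable function on $[0,\infty)$, not almost everywhere zero, with $|w(u)|\le Ce^{-cu}$ for some $C,c>0$.

The indicator of an interval gives an accept/reject rule. The gate $e^{-u}$ is the Gaussian likelihood used by PREMONN, and makes (2) a correntropy rule (Liu, Pokharel & Príncipe, 2007). We also allow gates that change sign, in particular the Laguerre gates
$$w_m(u)=\frac{u^{-L/2}}{m!}\,\frac{d^m}{du^m}\left(u^{L/2+m}e^{-u}\right),\qquad m=0,1,\dots$$
The gate $w_m$ is $e^{-u}$ times a polynomial of degree $m$, so it has at most $m$ sign changes. For example, $w_0=e^{-u}$ and $w_1=(L/2+1-u)e^{-u}$.

Let us compute the mean step. Fix $\theta$ and put $v=a_{z_n}-\theta$, $s=|v|^2+\sigma^2$. Then $e\sim N(0,sI)$ and $E(X^\top\mid e)=ve^\top/s$. Hence, for every bounded $g$,
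$$E[X^\top g(e)]=h(s)\,v,\qquad h(s)=s^{-1}E[e^\top g(e)]. \tag{3}$$
For rule (2), the Gamma density of $|e|^2/2\tau^2$ gives
$$h(s)=\frac{2\lambda^{L/2+1}}{\Gamma(L/2)}\int_0^\infty u^{L/2}w(u)e^{-\lambda u}\,du,\qquad \lambda=\frac{\tau^2}{s}. \tag{4}$$
For $w=w_m$, integrating by parts $m$ times yields
$$h(s)=h_0\left(\frac{\tau^2}{\tau^2+s}\right)^{q},\qquad q\doteq\frac L2+m+1, \tag{5}$$
where $h_0>0$ depends only on $L$ and $m$.

Let $D\le K-1$ be the dimension of the affine hull of the sources, and $P$ the orthogonal projection on its direction space. By (5), the Jacobian of the field $F(\theta)=hv$ satisfies
$$\nabla F=-hI+\frac{2qh\,vv^\top}{\sigma^2+\tau^2+|v|^2},\qquad 
\operatorname{tr}(P\nabla F)=h\left(\frac{2q|Pv|^2}{\sigma^2+\tau^2+|v|^2}-D\right). \tag{6}$$
Thus, if $2q>D$, volume within the hull expands far from the sources.

The following assumptions will be used.

**A1** $\gamma_n=\gamma n^{-\alpha}$, with $\gamma>0$ and $3/4<\alpha\le1$. We write $t_n=\sum_{j<n}\gamma_j$.

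**A2** The initial weights of the modules have densities, and are independent of each other and of the data.

**A3** There are $p,b>0$ such that, for every $k$ and every finite interval $I$ of integers which starts late enough,
$$\sum_{n\in I,\ z_n=k}\gamma_n\ \ge\ p\sum_{n\in I}\gamma_n-b.$$

For $\alpha=1$, summation by parts shows that **A3** holds whenever every source has positive lower frequency. The frequencies need not converge. For irreducible Markov switching, **A3** holds with probability 1 for all gains in **A1**, with $b=1$ and any $p$ below the smallest stationary probability.

## 3 Convergence

We first consider one module, with no restriction on noise, tolerance or switching.

**Theorem 1** *Suppose that **A1**, **A2** hold, $w=w_m$ and $D\le L+2m+1$. Then, for every switching sequence and all $\sigma\ge0$, $\tau>0$,*
$$\liminf_{n\to\infty}\ \min_k|\theta_n-a_k|\ \le\ r_*\doteq\sqrt{\frac{D(\sigma^2+\tau^2)}{L+2m+2-D}}\quad\text{with prob. 1.}$$

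Theorem 3 will show that $r_*$ cannot be replaced by a smaller number.

Now arrange $K$ modules in a chain. Later modules must ignore the sources taken by earlier ones. For this purpose each block carries one further observation of the form (1), from the same source, which is used only for routing. Let $e^j_{n,0}$ be the error of module $j$ on it. Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals 0 on $[-1,1]$ and 1 outside $(-2,2)$. All modules are trained simultaneously by
$$\theta^i_{n+1}=\theta^i_n+\gamma_n\Big[\prod_{j<i}\chi(e^j_{n,0})\Big]\,w\!\left(\frac{|e^i_n|^2}{2\tau^2}\right)X_n^\top e^i_n. \tag{7}$$
The first module follows (2) and does not need the routing observation.

**Theorem 2** *Suppose that **A1**–**A3** hold, $w=w_m$ and $D\le L+2m+1$; the last condition is automatic if $K\le L+2m+2$. There are $\tau_0,C>0$, depending only on the sources and on $L,m,p,b$, such that the following is true for $0<\tau\le\tau_0$ and $0\le\sigma\le\tau$. With prob. 1 there is a permutation $\pi$ for which*
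$$\limsup_{n\to\infty}|\theta^i_n-a_{\pi(i)}|\le C\,\tau^{L+2m+2},\qquad i=1,\dots,K.$$

So every source is taken by exactly one module, and the final error is of much smaller order than the tolerance. No spare modules or preliminary estimates are required. Both theorems are proven in the Appendix.

## 4 Traps and the Capacity Law

Let the sources be the vertices of a regular simplex in $\mathbb R^{K-1}$, with center 0 and $|a_k|=r$. Let the $z_n$ be independent and uniform. We say that a training rule *has a trap* if, for every $\epsilon>0$, there are a nonempty open set $O$ and a number $\epsilon'>0$ such that $\theta_1\in O$ and $\sum\gamma_n^2\le\epsilon'$ imply
$$\operatorname{Prob}\big(|\theta_n-a_k|\ge r-\epsilon\ \text{ for all } n \text{ and } k\big)\ge1-\epsilon .$$

**Theorem 3** *For these sources, which have $D=K-1$, the following statements hold.*

*(a) Rule (2) with $w=w_m$ has a trap whenever $r^2(L+2m+2-D)<D(\sigma^2+\tau^2)$.*

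*(b) If $K\ge L+2m+3$, then rule (2) has a trap for every gate with at most $m$ sign changes, all sufficiently small $\tau$ and all $\sigma\ge0$.*

*(c) If $K\ge L+3$ and $\sigma>0$, then every rule $\theta_{n+1}=\theta_n+\gamma_nX_n^\top g_n(e_n)$ with $|g_n|\le1$ and $e^\top g_n(e)\ge0$ has a trap. The functions $g_n$ may depend on the past, and $O,\epsilon'$ do not depend on them.*

Part (c) covers hard and soft thresholds, and every schedule for lowering the tolerance. Slow adaptation is no remedy: as the gains decrease, the probability of remaining in the trap approaches 1.

Say that a gate *separates $K$ sources* if, for every $d$, every family of $K$ sources and every $\epsilon>0$, network (7) satisfies the conclusion of Theorem 2 with $\epsilon$ as the error bound. Here $\tau_0$ may also depend on $\epsilon$ and on the gate, but still not on the gains or the initial densities. Theorems 2 and 3(b) give the following.

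**Corollary (capacity law)** *A gate with at most $m$ sign changes which separates $K$ sources exists if and only if*
$$K\le L+2m+2.$$

For $L=1$ and $m=0$ the capacity is three. In this case (5) is an inverse square law at long range. Four sources span three dimensions, where the inverse square field preserves volume. Noise and positive tolerance then tip the balance towards contraction.

## 5 Autoregressive Sources

The capacity law suggests a gate with infinitely many sign changes. Such a gate also allows us to drop blocks, routing observations, independent regressors and small noise. Let one scalar observation
$$y_n=a_{z_n}^\top x_n+\sigma\varepsilon_n \tag{8}$$
arrive at each step, with $K\ge1$ arbitrary. We assume the following.

**B1** The vectors $\xi_n=(x_n,\varepsilon_n)$ are jointly Gaussian with mean zero. Their covariance matrices are uniformly bounded, and uniformly positive definite for large $n$. Also $\|\operatorname{Cov}(\xi_n,\xi_j)\|\le Ce^{-c|n-j|}$.

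**B2** $\varepsilon_n$ has variance 1 and is independent of $x_n$, and $\sigma$ is known.

The main example is the linear model of Kehagias & Petridis (1997a) with switching: $x_n=(y_{n-1},\dots,y_{n-d})^\top$, $x_1=0$, $\sigma>0$, and white Gaussian noise. Suppose the companion matrices $A_k$ of the sources satisfy $\|A_{z_n}\cdots A_{z_{j+1}}\|\le Ce^{-c(n-j)}$. This gives the upper bounds in **B1**. The lower bound holds because the last $d$ noise terms enter $x_n$ through a unit triangular matrix with bounded entries. The stability condition holds for *all* switching sequences if, for instance, every $a_k$ has $\ell^1$ norm below 1.

Module $i$ has frequency, error and credit
$$\omega_{i,n}=\big(\log(3+t_n)\big)^{1/(2i+1)},\qquad e^i_n=y_n-x_n^\top\theta^i_n,\qquad c^i_n=\exp\!\Big(\frac{\sigma^2\omega_{i}^2}{2}\Big)\cos(\omega_{i}e^i_n).$$
We usually write $\omega_i$ for $\omega_{i,n}$. The exponential factor compensates for the noise, as in deconvolution (Stefanski & Carroll, 1990). The training rule is
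$$\theta^i_{n+1}=\theta^i_n+\frac{\gamma_nx_n}{\omega_i}\left[\exp\!\Big(\frac{\sigma^2\omega_i^2}{2}\Big)\sin(\omega_ie^i_n)-\sum_{j<i}c^j_n\,\sin\!\big(\omega_i(e^i_n-e^j_n)\big)\right]. \tag{9}$$
The first term attracts the module to the active source. The sum cancels this attraction, on average, if an earlier module has learned that source.

Each module also keeps a bound, initially 2. If (9) produces a vector whose norm exceeds the bound, the module restarts at a fresh uniform point of the unit ball, and its bound increases by 1. This is the method of expanding truncations (Chen, 2002).

Finally, the share of the data left unexplained by the first $i$ modules, and the estimated number of sources, are
$$T^i_n=\frac1{t_{n+1}}\sum_{l\le n}\gamma_l\Big(1-\sum_{j\le i}c^j_l\Big),\qquad \hat K_n=\min\{i:\ T^i_n\le1/\omega_{i,n}\},$$
with $\min\emptyset=\infty$.

**Theorem 4** *Suppose that **A1**–**A3**, **B1** and **B2** hold, and that the chain has at least $K$ modules. Then with prob. 1 there is a permutation $\pi$ such that*
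$$\lim_{n\to\infty}\theta^i_n=a_{\pi(i)}\quad(i=1,\dots,K),\qquad\text{and}\qquad \hat K_n=K\ \text{ for all large }n .$$

The proof is in the Appendix. No bound on $K$ is needed: one may use an infinite chain and switch on module $i$ at step $i$, and the proof is unchanged.

Theorem 4 is a consistency result by slow refinement, of the kind conjectured by Kehagias & Petridis (1997a), and it holds even if the source changes at every step. It implies that $e^i_n-(y_n-a_{\pi(i)}^\top x_n)\to0$ in probability. A decision module placed above the chain therefore receives, asymptotically, the prediction errors it would receive if the sources were known.

## 6 Implementation Issues

### 6.1 Cost

In (9), module $i$ stores $O(d)$ numbers and performs $O(d+i)$ operations per observation. The modules exchange only scalar errors and credits. No pool of past data is kept.

### 6.2 Speed and Scope

The results are asymptotic, and we do not bound the time needed for specialization. By (5), the pull of a distant source is of order $\tau^{L+2m+2}$, so accuracy and capacity are paid for by a slow initial phase. The frequencies in (9) were chosen to make the proof simple, and are not a practical tuning. The proofs use linear modules, Gaussian data, and switching which does not react to the data. Theorem 3 limits the stated training rules, and does not limit arbitrary estimators.

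## 7 Conclusions

Our findings on unsupervised modular networks are these.

1. The capacity of gated serial allocation is exactly $L+2m+2$. Each scored observation adds one source, and each sign change of the gate adds two.
2. Beyond capacity, slow adaptation does not give specialization.
3. With oscillating gates, one predictor per source suffices to identify and count any number of Gaussian autoregressive sources online.

Two questions remain.

1. **Time to specialization.** A quantitative form of the volume argument might give finite time bounds.
2. **Nonlinear modules.** The volume argument does not require linearity, but a replacement for the explicit mean field (3) is needed.

## A Appendix

We first prove four lemmas. The letters $c,C$ denote positive constants which may change from line to line. The vector $\xi_n$ consists of the regressors and noise of step $n$. In both models it has the properties listed in **B1**.

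**Lemma 1** *Let $H_n(\Theta)$ be a function of $n$, $\xi_n$ and a finite dimensional parameter $\Theta$, smooth in $\Theta$. Suppose that on every ball each $\Theta$-derivative, including that of order zero, is bounded by $n^{o(1)}$ times a polynomial in $|\xi_n|$ which does not depend on $n$. Put $\bar H_n=EH_n$. There are $\kappa>0$ and random functions $M_n$ with*
$$M_n-M_{n+1}=\gamma_n(H_n-\bar H_n)$$
*such that, with prob. 1, on every ball*
$$\|H_n\|_{C^2}\le n^{o(1)},\qquad\|M_n\|_{C^2}=O(n^{-\kappa}),\qquad\sum_n n^{2\kappa}\gamma_n\|M_n\|_{C^2}<\infty .$$

**Proof:** The first bound follows from $|\xi_n|=O(\sqrt{\log n})$.

For two jointly Gaussian vectors, the correlation between square integrable functions of them is at most the largest correlation between linear functions (Kolmogorov & Rozanov, 1960). For $\xi_n,\xi_j$ with $n,j$ large, this is at most $Ce^{-c|n-j|}$. Apply this to each derivative of $H_n$, integrate over a ball, and use the Sobolev embedding theorem. It follows that $M_n\doteq\sum_{j\ge n}\gamma_j(H_j-\bar H_j)$ converges in mean square, with
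$$E\|M_n\|_{C^2}^2\le\sum_{j\ge n}\gamma_j^2\,j^{o(1)}=n^{1-2\alpha+o(1)}.$$
The series in the lemma therefore has finite expectation if $\kappa<\alpha-3/4$.

By the Chebyshev inequality and the Borel–Cantelli lemma, $\|M_{l^3}\|_{C^2}\le l^{-1/5}$ for large $l$. Between $l^3$ and $(l+1)^3$, $M_n$ changes by at most $l^{2-3\alpha+o(1)}=O(l^{-1/4})$. So the second bound holds if also $\kappa\le1/15$. •

Consider one module of either chain, and let $\Theta^-_n$ be the weights of the earlier modules. Apart from restarts, the module evolves by
$$\Phi_n(\theta)=\theta+\gamma_nH_n(\Theta^-_n,\theta),$$
where $H_n$ satisfies Lemma 1. Define the mean field and a change of variables by
$$F_n(\theta)=\bar H_n(\Theta^-_n,\theta),\qquad\varphi_n(\theta)=\theta+M_n(\Theta^-_n,\theta),\qquad u_n=\varphi_n(\theta_n).$$
This is the perturbed state device of stochastic approximation (Kushner & Yin, 2003). We need it in the $C^1$ norm.

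**Lemma 2** *Suppose that $\Theta^-_n$ is bounded and $|\Theta^-_{n+1}-\Theta^-_n|\le\gamma_nn^{o(1)}$. On every ball, for large $n$, $\varphi_n$ is a diffeomorphism onto its image, within $O(n^{-\kappa})$ of the identity, and*
$$\Psi_n\doteq\varphi_{n+1}\circ\Phi_n\circ\varphi_n^{-1}=\mathrm{id}+\gamma_nF_n+\Delta_n,\qquad\sum_nn^\kappa\|\Delta_n\|_{C^1}<\infty. \tag{10}$$

**Proof:** Apply Lemma 1 on a larger ball. Then $\varphi_n$ and its inverse are within $O(\|M_n\|_{C^1})$ of the identity in $C^1$. We have the identity
$$\varphi_{n+1}(\Phi_n\theta)=\varphi_n(\theta)+\gamma_nF_n(\theta)+\big[M_{n+1}(\Theta^-_{n+1},\Phi_n\theta)-M_{n+1}(\Theta^-_n,\theta)\big].$$
The bracket has $C^1$ norm at most $\gamma_nn^{o(1)}\|M_{n+1}\|_{C^2}$. Substitute $\theta=\varphi_n^{-1}(u)$. Replacing $\gamma_nF_n(\theta)$ by $\gamma_nF_n(u)$ costs at most $\gamma_nn^{o(1)}\|M_n\|_{C^1}$ in $C^1$. Both errors are summable against $n^\kappa$. •

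**Lemma 3 (volume)** *Let $P$ be the orthogonal projection on a subspace $V\neq\{0\}$, and $Q=I-P$. For $n\ge N$, let $B_n$ be compact convex subsets of a fixed ball, and let $\Psi_n$ be $C^1$ near $B_n$. Suppose that the numbers $\sup_{B_n}\|\nabla\Psi_n-I\|$ are at most $1/4$ and square summable. Suppose also that either $V=\mathbb R^d$, or on $B_n$*
$$\nabla\Psi_n=\lambda_nI+S_n+E_n, \tag{11}$$
*where the terms are continuous, $\lambda_n\ge1/2$ is scalar, $S_n=PS_nP$ is symmetric positive semidefinite, $\|E_n\|\le\delta_n$ and $\sum\delta_n<\infty$. Then the points $u_N$ whose orbits $u_{n+1}=\Psi_n(u_n)$ satisfy $u_n\in B_n$ for all $n\geq N$ and*
$$\sum_{j=N}^n\operatorname{tr}\big(P(\nabla\Psi_j(u_j)-I)\big)\to+\infty$$
*form a set of Lebesgue measure zero.*

**Proof:** Each $\Psi_n$ is injective on $B_n$, with a Lipschitz inverse. So we may increase $N$, and assume that $\sum_{n\ge N}\delta_n\le1/16$. By Fubini's theorem it suffices to show that the part $Z$ of the set which lies in a given translate of $V$ is null in that translate.

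Assume (11). Let $v_n$ be the difference of two distinct orbits starting in $Z$. It is multiplied at each step by the average of $\nabla\Psi_n$ over a segment in $B_n$. This average again has the form (11), with some $\lambda\ge1/2$. If $|Qv_n|\le\psi|Pv_n|$ with $\psi\le1$, then
$$|Qv_{n+1}|\le\lambda(\psi+4\delta_n)|Pv_n|,\qquad|Pv_{n+1}|\ge\lambda(1-4\delta_n)|Pv_n|.$$
So the new ratio is at most $\psi+16\delta_n$. Since $Qv_N=0$, induction gives $|Qv_n|\le|Pv_n|\ne0$ for all $n$. Hence the map $u_N\mapsto Pu_n$ is injective on $Z$.

The same estimate applies to tangent vectors. Thus the image of $V$ under the derivative of $u_N\mapsto u_n$ is the graph of a linear map $G_n:V\to V^\perp$ with $\|G_n\|\le1$. Let $J_n$ be the Jacobian determinant of $u_N\mapsto Pu_n$ along $V$. Since $P(\lambda_nI+S_n)Q=0$,
$$\frac{J_{n+1}}{J_n}=\det\nolimits_V\big(P\nabla\Psi_nP+PE_nG_n\big)=\exp\Big(\operatorname{tr}P(\nabla\Psi_n-I)+O\big(\delta_n+\|\nabla\Psi_n-I\|^2\big)\Big).$$
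If $V=\mathbb R^d$, injectivity is immediate and this formula holds with $\delta_n=0$.

In both cases $J_n\to\infty$ on $Z$. By injectivity and change of variables, $\int_ZJ_n$ is at most the volume of the projected ball. Fatou's lemma shows that $Z$ is null. •

**Application to a module.** Condition on the data and on the earlier modules. Then $\Phi_n,\varphi_n,\Psi_n$ are fixed maps. Each $\Phi_n$ is the identity plus a bounded analytic map. It is onto, by Brouwer's theorem, so its Jacobian determinant is not identically zero, by Sard's theorem. Being analytic, the determinant is nonzero almost everywhere. Hence preimages of null sets under $\Phi_n$ are null.

Initial points and restart points have densities, so every $\theta_N$ has a conditional density. Take a countable union over balls and starting times $N$, and use (10). Provided the hypotheses of Lemma 3 hold for bounded orbits, we obtain
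$$\operatorname{Prob}\Big(\theta_n\text{ is bounded, restarts finitely often, and }\sum_n\gamma_n\operatorname{tr}P\nabla F_n(u_n)=+\infty\Big)=0. \tag{12}$$

Call a positive sequence $\eta_n$ *slow* if $\log\eta_n=o(\log n)$ and $\log(\eta_{n+1}/\eta_n)=o(\gamma_n)$. Constants, $1/\omega_{i,n}$ and $\exp(\pm c\,\omega_{i,n}^2)$ are slow.

**Lemma 4** *Assume **A1** and **A3**, and fix $k$.*

*(a) If $\eta_n$ is slow and $0\le\nu_n=o(\eta_n)$, then for all late intervals $I$*
$$\sum_{n\in I}\gamma_n\big(\eta_n1_{\{z_n=k\}}-\nu_n\big)\ge\frac p8\sum_{n\in I}\gamma_n\eta_n-C\max_{n\in I}\eta_n .$$

*(b) Let $0<\mu\le\min(1,1/(4b))$. There is a constant $C_1$, depending only on $p\mu$, with the following property. Let $\ell_n,\nu_n$ be slow, with $C_1\nu_n\le\ell_n/2$ for large $n$. Let $\delta_n\ge0$ and $\sum n^\kappa\delta_n<\infty$. Suppose that $\rho_n\ge0$ satisfies*
$$\rho_{n+1}\le\big(1-\mu\gamma_n1_{\{z_n=k\}}\big)\rho_n+\gamma_n\nu_n+\delta_n \tag{13}$$
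*for all large $n$ with $\rho_n\le2\ell_n$, and that $\rho_n\le\ell_n$ infinitely often. Then $\rho_n\le2C_1\nu_n$ for all large $n$.*

**Proof:** (a) Cut $I$ into intervals on which $\sum\gamma_n$ lies in $[2b/p,\,2b/p+1]$, and a remainder on which it is smaller. On a full piece, source $k$ carries a fraction at least $p/2$ of $\sum\gamma_n$. Also $\eta_n$ varies on it by a factor at most 2, and $\nu_n\le p\eta_n/8$. So the piece contributes at least $(p/8)\sum\gamma_n\eta_n$. The remainder is absorbed in the last term.

(b) By **A3**, the product of the contraction factors over steps $j,\dots,n-1$ is at most $\frac43e^{-p\mu(t_n-t_j)}$. For large $j\le n$, slowness gives $\nu_j\le\nu_ne^{p\mu(t_n-t_j)/2}$, and the same holds for $\ell$. It also gives $\sum\delta_j/\nu_j<\infty$.

Choose a large $N$ with $\rho_N\le\ell_N$ and $\sum_{j\ge N}\delta_j/\nu_j\le1$. As long as (13) applies, iteration yields
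$$\rho_n\le\tfrac43e^{-p\mu(t_n-t_N)}\ell_N+C\nu_n\sum_{j=N}^{n-1}\Big(\gamma_j+\frac{\delta_j}{\nu_j}\Big)e^{-p\mu(t_n-t_j)/2}\le\tfrac43e^{-p\mu(t_n-t_N)}\ell_N+C_1\nu_n .$$
The right side is below $2\ell_n$, so (13) applies forever. Finally, $e^{-p\mu t_n}=o(\nu_n)$. •

**Proof of Theorems 1 and 2:** Consider module $i$. By (3), its mean field is $F_n(\theta)=\beta_nhv$. Here $h$ is given by (5), and $\beta_n\in[0,1]$ is the mean of the routing factor in (7) at the current weights of the earlier modules. For $i=1$ we have $\beta_n=1$.

For Theorem 2 we use induction. Suppose that the conclusion holds for the modules $j<i$, with distinct $\pi(j)$. Let $\mathcal U$ be the nonempty set of remaining sources. For Theorem 1 let $\mathcal U$ contain all sources.

*Step 1: routing.* For small $\tau_0$ and large $n$ we have $|\theta^j_n-a_{\pi(j)}|\le\tau$ for $j<i$. If $z_n=\pi(j)$, the routing error of module $j$ has variance at most $2\tau^2$. Hence
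$$\beta_n\le2e^{-1/(4\tau^2)}\qquad(z_n\notin\mathcal U). \tag{14}$$
Fix a bounded set of values of the routing regressor and noise $(x,\varepsilon)$, of probability $\beta_*>0$, on which $|x^\top(a_k-a_l)|\ge3$ for all $k\ne l$. If $z_n\in\mathcal U$ and $\tau_0$ is small, the routing errors of all earlier modules are at least 2 in modulus on this set. Hence
$$\beta_n\ge\beta_*\qquad(z_n\in\mathcal U). \tag{15}$$

*Step 2: approach to the convex hull.* Let $\Pi$ be the projection on the convex hull of the sources, and $f(\theta)=|\theta-\Pi\theta|^2$. Its gradient $2(\theta-\Pi\theta)$ is Lipschitz, and $(\theta-\Pi\theta)^\top(a_k-\theta)\le-f(\theta)$ for every $k$. The step in (7) has norm at most $C\gamma_n\|X_n\|$. Therefore
$$E\big(f(\theta_{n+1})\mid\text{past}\big)\le f(\theta_n)-2\gamma_n\beta_nh\,f(\theta_n)+C\gamma_n^2 .$$
By the convergence theorem for nonnegative supermartingales, $f(\theta_n)$ converges and $\sum\gamma_n\beta_nhf(\theta_n)<\infty$. Thus $\theta_n$ is bounded, and $h$ is bounded below along it. Also $\sum\gamma_n\beta_n=\infty$, trivially in Theorem 1 and by (15) and **A3** in Theorem 2. So $f(\theta_n)\to0$.

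Fix a ball $B$, independent of $\tau$, which contains the convex hull in its interior. By Lemma 2, $u_n-\theta_n\to0$. Hence $u_n\in B$ eventually, and $Q(u_n-a_1)\to0$, where $Q=I-P$ and $P$ is as in (6).

*Step 3: Lemma 3 applies.* All $Qa_k$ are equal, so (10) gives
$$Q(u_{n+1}-a_1)=(1-\gamma_n\beta_nh)\,Q(u_n-a_1)+Q\Delta_n(u_n).$$
Every orbit which remains in $B$ from a large time $N$ therefore satisfies $|Q(u_n-a_1)|\le\zeta_n$, where
$$\zeta_N=\operatorname{diam}B,\qquad\zeta_{n+1}=\big(1-c\gamma_n1_{\{z_n\in\mathcal U\}}\big)\zeta_n+\sup_B|\Delta_n| .$$
In this step constants may depend on $\sigma$ and $\tau$. Products of the contraction factors over steps $j,\dots,n-1$ are at most $Ce^{-c(t_n-t_j)}$. This is trivial in Theorem 1, and follows from **A3** in Theorem 2. Hence
$$\sum_n\gamma_n\zeta_n\le C\Big(\zeta_N+\sum_n\sup_B|\Delta_n|\Big)<\infty.$$

Put $B_n=\{u\in B:|Q(u-a_1)|\le\zeta_n\}$. By (6), the decomposition (11) holds on $B_n$ with
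$$\lambda_n=1-\gamma_n\beta_nh,\qquad S_n=\frac{2q\gamma_n\beta_nh\,(Pv)(Pv)^\top}{\sigma^2+\tau^2+|v|^2},\qquad\delta_n=C\gamma_n\zeta_n+\|\Delta_n\|_{C^1}.$$
So (12) holds.

*Step 4: Theorem 1.* Suppose that $\liminf\min_k|\theta_n-a_k|>r_*$. Then the same holds for $u_n$. The function $2qx^2/(\sigma^2+\tau^2+x^2)-D$ is increasing in $x>0$ and vanishes at $r_*$. Since $Qv\to0$, (6) shows that $\operatorname{tr}P\nabla F_n(u_n)$ is eventually bounded below by a positive number. By (12) this has probability zero, which proves Theorem 1.

*Step 5: reaching a new source.* From now on $\sigma\le\tau\le\tau_0\le 1$, and constants do not depend on $\sigma$ or $\tau$. Put $\ell=2\tau\sqrt{D+1}$. Suppose that eventually $|u_n-a_k|>\ell$ for all $k\in\mathcal U$. Since $2q\ge D+1$, for $z_n\in\mathcal U$ the bracket in (6) is at least
$$(D+1)\frac{2D+2}{2D+3}-D-o(1),$$
which exceeds $1/2$ for large $n$. On $B$ we have $c\tau^{2q}\le h\le h_0$. With (14) and (15) this gives
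$$\operatorname{tr}P\nabla F_n(u_n)\ge c\tau^{2q}1_{\{z_n\in\mathcal U\}}-Ce^{-1/(4\tau^2)}.$$
For small $\tau_0$, **A3** makes the series in (12) diverge to $+\infty$. Hence, with prob. 1, there is $k\in\mathcal U$ such that $\rho_n\doteq|u_n-a_k|\le\ell$ infinitely often.

*Step 6: staying there.* Let $\rho_n\le2\ell$. If $z_n=k$, then $\beta_nh\ge\beta_*h_0(16D+18)^{-q}$. If $z_n\ne k$, then $|v|\ge c$, so $|F_n(u_n)|\le C\tau^{2q}$. Thus (13) holds with $\mu$ independent of $\tau$ and with $\nu_n=C\tau^{2q}$. As $2q\ge3$, we have $C_1\nu_n\le\ell/2$ for small $\tau_0$. Lemma 4(b) gives $\limsup|\theta^i_n-a_k|\le C\tau^{2q}$. Setting $\pi(i)=k$ completes the induction. •

**Proof of Theorem 3:** Averaging (3) over $z_n$ gives the mean field
$$F(\theta)=\frac1K\sum_kh(s_k)(a_k-\theta),\qquad s_k=|a_k-\theta|^2+\sigma^2 .$$
Suppose that $\theta^\top F(\theta)\le0$ for $|\theta|\le r_1$. Then $|\theta_n|^2+C\sum_{j\ge n}\gamma_j^2$, stopped on leaving this ball, is a nonnegative supermartingale. So
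$$\operatorname{Prob}\big(\sup_n|\theta_n|>r_1\big)\le r_1^{-2}\Big(|\theta_1|^2+C\sum_n\gamma_n^2\Big).$$
We may take $r_1\le\epsilon$, and so there is a trap.

We have $\sum_k a_k=0$ and $K^{-1}\sum_k a_ka_k^\top=(r^2/D)I$. Put $s_0=r^2+\sigma^2$. Then $F(0)=0$ and $\nabla F(0)=-\big(h(s_0)+2r^2h'(s_0)/D\big)I$. Hence there is a trap whenever
$$h(s_0)>0\qquad\text{and}\qquad-2r^2h'(s_0)/h(s_0)<D. \tag{16}$$

(a) By (5), the second condition reads $2qr^2/(r^2+\sigma^2+\tau^2)<D$. This is the hypothesis.

(b) Put $W_0(u)=u^{L/2}w(u)$. As long as $\int_0^\infty W_j=0$, define
$$W_{j+1}(u)=\int_0^uW_j=-\int_u^\infty W_j.$$
These functions are nonzero and decay exponentially. Since $W_{j+1}$ vanishes at 0 and at $\infty$, it has at least one sign change fewer than $W_j$. Indeed, $l$ points at which $W_{j+1}$ alternates in sign give $l+1$ intervals over which the integrals of $W_j$ alternate in sign.

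A nonzero function of one sign has nonzero integral. So the construction stops at some $j\le m$, and if $j=m$ then $W_j$ has one sign. Put $\Lambda(\lambda)=\int_0^\infty W_j(u)e^{-\lambda u}du$, so that $\Lambda(0)\ne0$. Integration by parts in (4) gives, for small $\lambda=\tau^2/s$,
$$h(s)=\frac{2\lambda^{L/2+1+j}\Lambda(\lambda)}{\Gamma(L/2)},\qquad-\frac{2sh'(s)}{h(s)}=L+2+2j+\frac{2\lambda\Lambda'(\lambda)}{\Lambda(\lambda)} .$$

Suppose first that $\Lambda(0)>0$, and recall that $D\ge L+2m+2$. If $j=m$, then $\Lambda'<0$, so the last expression is below $D$. If $j<m$, it is at most $D-2+o(1)$ as $\tau\to0$, uniformly in $s\ge r^2$. Since $r^2\le s_0$, (16) holds in both cases.

Suppose next that $\Lambda(0)<0$. For small $\tau$ we then have $h(s)<0$ for all $s\ge r^2$. In the half space $\theta^{(1)}\ge2r$, where $\theta^{(1)}$ is the first coordinate, all sources are at distance at least $r$ and $F^{(1)}>0$. So $(3r-\theta_n^{(1)})_+^2+C\sum_{j\ge n}\gamma_j^2$, stopped on leaving the half space, is a supermartingale. Starting from $\theta^{(1)}_1>3r$, the probability of leaving is at most $Cr^{-2}\sum\gamma_n^2$. This is again a trap.

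(c) Put $q=L/2+1$. By (3), $h(s)=s^{-q}\psi(s)$, where
$$\psi(s)=(2\pi)^{-L/2}\int_{\mathbb R^L}x^\top g_n(x)\,e^{-|x|^2/(2s)}\,dx$$
is nonnegative and nondecreasing. For $|\theta|<r$ put $s_*=s_0-|\theta|^2$. Then $\theta^\top(a_k-\theta)=(s_*-s_k)/2$. Monotonicity gives $\psi(s_k)(s_*-s_k)\le\psi(s_*)(s_*-s_k)$. Hence
$$\theta^\top F(\theta)\le\psi(s_*)\,\theta^\top F_0(\theta),$$
where $F_0$ is the field obtained from $h(s)=s^{-q}$. This field satisfies (16), because $2qr^2/s_0<2q\le D$. So $\theta^\top F(\theta)\le0$ on a ball which does not depend on $g_n$, and the first paragraph of the proof applies. •

**Proof of Theorem 4:** We show by induction on $i\le K$ that module $i$ restarts finitely often and that
$$|\theta^i_n-a_{\pi(i)}|\le\exp(-c\,\omega_{i,n}^2)\quad\text{for large }n, \tag{17}$$
with $\pi$ injective. Assume this for $j<i$, and let $\mathcal U$ be the set of remaining sources. Since $\omega_1^2=o(\log n)$, Lemmas 1 and 2 apply. Put $R_n=E(x_nx_n^\top)$, so that $c_0I\le R_n\le C_0I$ for large $n$.

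*Step 1: the mean field.* Define
$$f_n(v)=E[x_n\sin(v^\top x_n)]=R_nv\,\exp(-v^\top R_nv/2).$$
Its first two derivatives are bounded uniformly in $n$. Both $f_n$ and $\nabla f_n$ are $O(e^{-c|v|^2})$.

Write $a=a_{z_n}$. Averaging (9) over $\varepsilon_n$ cancels the exponential factors. Also $e^i_n-e^j_n=x_n^\top(\theta^j_n-\theta^i_n)$. The product formula for sine and cosine now gives
$$\omega_iF_n(\theta)=f_n\big(\omega_i(a-\theta)\big)-\frac12\sum_{j<i}\sum_\pm f_n\big(\omega_i(\theta^j_n-\theta)\pm\omega_j(a-\theta^j_n)\big).$$

Let $\theta$ range over a fixed ball. If $z_n=\pi(j)$, then by (17) both arguments in the $j$-th term differ from $\omega_i(a-\theta)$ by vectors which do not depend on $\theta$ and have norm at most $2\omega_je^{-c\omega_j^2}$. If $z_n\ne\pi(j)$, both arguments have norm at least $c\omega_j$, because $\omega_i=o(\omega_j)$. Therefore, with $v=a-\theta$,
$$F_n(\theta)=1_{\{z_n\in\mathcal U\}}\,R_nv\,\exp(-\omega_i^2v^\top R_nv/2)+O(\nu_n)\quad\text{in }C^1. \tag{18}$$
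Here $\nu_n=\exp(-c\,\omega_{i-1}^2)$ for $i>1$, and $\nu_n=0$ for $i=1$. On the ball, the exponential in (18) is at least $\eta_n=\exp(-C\omega_i^2)$. The sequence $\eta_n$ is slow and tends to zero, and $\nu_n=o(\eta_n)$. Also $\sum\gamma_n\eta_n=\infty$, because eventually $\eta_n\ge t_n^{-1/2}$.

*Step 2: finitely many restarts.* Choose $r_0\ge2$ such that $\theta^\top R_n(a_k-\theta)\le-|\theta|$ for $|\theta|\ge r_0$, all $k$ and large $n$. Fix $k\in\mathcal U$. In the shell $r_0\le|u_n|\le r_0+2$, (10) and (18) give
$$|u_{n+1}|\le|u_n|-\gamma_n\big(\eta_n1_{\{z_n=k\}}-C\nu_n\big)+\delta_n,\qquad\sum_n\delta_n<\infty .$$
By Lemma 4(a), the increase of $|u_n|$ over any late interval spent in the shell is at most $o(1)$. Single steps in the ball of radius $r_0+2$ are also $o(1)$.

So an orbit which starts late enough in the unit ball has $|u_n|\le r_0+1$ and $|\theta_n|\le r_0+2$ forever. If there were infinitely many restarts, one would occur this late and with bound above $r_0+2$. It would be the last, a contradiction. Hence the restarts are finite in number and $\theta^i_n$ is bounded.

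*Step 3: reaching a new source.* We use (12) with $P=I$. The divergence of the main term of (18) is
$$1_{\{z_n\in\mathcal U\}}\big(\omega_i^2|R_nv|^2-\operatorname{tr}R_n\big)\exp(-\omega_i^2v^\top R_nv/2).$$
Define $A>0$ by $c_0^2A^2=dC_0+1$, and put $\ell_n=A/\omega_{i,n}$. Suppose that eventually $|u_n-a_k|>\ell_n$ for all $k\in\mathcal U$. Then
$$\operatorname{tr}\nabla F_n(u_n)\ge\eta_n1_{\{z_n\in\mathcal U\}}-C\nu_n,$$
and the series in (12) diverges to $+\infty$ by Lemma 4(a). So, with prob. 1, there is $k\in\mathcal U$ such that $\rho_n\doteq|u_n-a_k|\le\ell_n$ infinitely often.

*Step 4: staying there.* Let $\rho_n\le2\ell_n$. If $z_n=k$, the main term of (18) contracts $u_n-a_k$ by a factor at most $1-\gamma_nc_0e^{-2A^2C_0}$. If $z_n\ne k$, the main term is $O(e^{-c\omega_i^2})$. The error term of (18) is also $O(e^{-c\omega_i^2})$. So Lemma 4(b) applies and gives $\rho_n=O(e^{-c\omega_i^2})$. Since $\theta^i_n-u_n=O(n^{-\kappa})$, we obtain (17) with $\pi(i)=k$ and a smaller $c$. This completes the induction.

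*Step 5: the number of sources.* For $i\le K$, apply Lemma 1 to the credit $c^i_n$, regarded as a function $H_n$ of $\theta^i$. The series
$$\sum_n\gamma_n(H_n-\bar H_n)(\theta^i_n)=\sum_n\big[M_n(\theta^i_n)-M_{n+1}(\theta^i_{n+1})\big]+\sum_n\big[M_{n+1}(\theta^i_{n+1})-M_{n+1}(\theta^i_n)\big]$$
converges, since the first sum on the right telescopes and the second converges absolutely. By (17), with $v=a_{z_n}-\theta^i_n$,
$$\bar H_n(\theta^i_n)=\exp(-\omega_i^2v^\top R_nv/2)=1_{\{z_n=\pi(i)\}}+O(e^{-c\omega_i^2}).$$

For $i<K$, **A3** now gives $\liminf T^i_n\ge p$, so eventually $T^i_n>1/\omega_{i,n}$. For $i=K$ the indicators add up to 1. Split the remaining sum over $l$ at $t_l=\sqrt{t_n}$; beyond this point $\omega_{K,l}\ge\omega_{K,n}/2$. We obtain
$$T^K_n=O(t_n^{-1/2})+O(e^{-c\omega_{K,n}^2})=o(1/\omega_{K,n}).$$
Hence $\hat K_n=K$ for all large $n$. •
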